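# Note on the Exact Range of No-Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noguchi showed that conditional smooth fictitious play passes any countable family of no-regret tests. We extend this to all *thin* families, which may be uncountable, and prove a converse. A family of tests with bounded recall of the player's own actions can be passed robustly, by any strategy at all, only if it is thin. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

Key Words: conditional smooth fictitious play, wide range no-regret, uncountable families of tests, packing dimension.

## 1 Introduction

This note asks how large a family of no-regret tests one strategy can pass. A test selects periods of a repeated game and proposes an alternative action in each of them. It is passed if the proposals bring no average gain over the selected periods, however rare those periods are.

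Lehrer (2003) proves that for any prior over tests, some strategy passes almost every test. Every countable family can therefore be passed. Noguchi (2003, Theorem 2) shows that a weighted form of the conditional smooth fictitious play of Fudenberg and Levine (1999) suffices for countable families, and he notes that uncountable families cannot be passed in general. Neither paper locates the boundary.

Later work has mainly concerned rates. Blum and Mansour (2007) and Lee et al. (2022) give regret bounds for finite families. Rakhlin et al. (2011) and Foster et al. (2011) treat infinite families through sequential complexity measures. Their bounds are uniform over the family and are scaled by calendar time, so they do not control a rarely active test. For binary prediction with all periods counted, Lu (2024) shows that regret of order about $\sqrt T$, with a constant depending on the comparator, is attainable exactly for countable unions of Littlestone classes.

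We keep Lehrer's criterion and find the condition that replaces countability. Call a family *thin* if a single prior gives probability $e^{-o(N)}$ to the approximate copies of each member, where $N$ is the number of periods which that member has selected so far. There are three results.

1. Conditional weighted smooth fictitious play passes every thin family, with one null set for the whole family. The same strategy also has Lehrer's almost-every-test property (Theorem 1).
2. Thinness is necessary. Consider tests that may use the calendar, the opponent's entire past, the current action, and boundedly many of the player's latest actions. Suppose a family of such tests can be passed together with any countable family, also when payoffs depend on variables that the family does not read. Then it is thin (Theorem 2). In this sense no strategy has a wider range than conditional smooth fictitious play.
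3. For time-dependent tests, necessity already holds in a fixed game under a mild nondegeneracy condition. For action sequences, thinness means packing dimension zero (Theorem 3).

Several ingredients are borrowed. The potentials in Theorem 1 are exponential weights for sleeping experts (Freund et al. (1997), Blum and Mansour (2007)), mixed over learning rates as in Koolen and van Erven (2015). Once thinness is formulated, those methods readily give *some* passing strategy. The new points are that fictitious play achieves this, and the converse. Learning within the bins of another procedure's output recalls calibeating (Foster and Hart (2023)), and Haghtalab et al. (2023) set a learner against a no-regret tester. Thinness is a pathwise, approximate relative of the fractional covers of Alon et al. (2021). The converse uses the idea of Hazan and Kale (2007) that a no-regret strategy can be made to compute fixed points. For logarithmic loss, Ryabko (2010) derives priors from successful predictors, and Ryabko (2020) gives a criterion in terms of Hausdorff dimension. The link between predictability and dimension behind Theorem 3(b) is due to Fortnow and Lutz (2002) and Athreya et al. (2007).

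Section 2 sets up the model, Section 3 contains the results, and Section 4 concludes.

## 2 The Model

### 2.1 The basic model

A player with a finite action set $A$, where $d:=\#A\ge2$, repeatedly meets an opponent with a finite action set $Y$. The stage payoff $u(a,y)$ is normalized to lie in $[0,1]$ and is extended linearly to mixed actions. Let $H$ be the set of finite histories $h_T=(a_1,y_1,\dots,a_T,y_T)$, including the empty one. An infinite history is called a *play*. Strategies $\sigma:H\to\Delta(A)$ and $\rho:H\to\Delta(Y)$ induce a distribution over plays. We write $e_a$ for the unit vector at $a$.

We use one standard fact about martingales.

**Fact (M).** *Let $Z_t$ and $J_t\in\{0,1\}$ be adapted to a filtration $(\mathcal G_t)$, with $|Z_t|\le J_t$. Almost surely, $\sum_{t\le T}(Z_t-\mathbb E[Z_t\mid\mathcal G_{t-1}])$ is bounded if $\sum_tJ_t<\infty$, and is $o(\sum_{t\le T}J_t)$ otherwise.*

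Indeed, the conditional variances are at most $\mathbb E[J_t\mid\mathcal G_{t-1}]$, so this follows from the martingale strong law and Lévy's Borel–Cantelli lemma (Williams (1991), Sections 12.13–12.15).

### 2.2 No-regret test

A *test* is a pair $\theta=(g,I)$, where $g:H\times A\to A$ is a *replacing scheme* and $I:H\times A\to\{0,1\}$ is an *activeness function*. The test is *uncalibrated* if $I(h,a)$ does not depend on $a$. The always-active function is written $\mathbf 1$.

Along a play, put $I_t(\theta):=I(h_{t-1},a_t)$. The *proposal* $b_t(\theta)$ is $g(h_{t-1},a_t)$ if $I_t(\theta)=1$, and is $a_t$ otherwise. Let
$$N_T(\theta):=\sum_{t\le T}I_t(\theta),\qquad R_T(\theta):=\sum_{t\le T}\big[u(b_t(\theta),y_t)-u(a_t,y_t)\big].$$
The play *passes* $\theta$ if $N_T(\theta)$ is bounded or $\limsup_T R_T(\theta)/N_T(\theta)\le0$. A strategy *universally passes* a family $\mathcal F$ if, for every $\rho$ and every $\theta\in\mathcal F$, the play passes $\theta$ almost surely. This is the criterion of Noguchi (2003).

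### 2.3 Conditional smooth fictitious play

A *classification rule* partitions $H\times A$ into *categories*. The category containing $(h_{t-1},a_t)$ is *effective* in period $t$. In this note every category starts with one fictitious observation, spread uniformly over $Y$, and records $y_t$ whenever it is effective. If it holds $n$ observations in all, with empirical distribution $D$, its *smooth best response* is
$$q[b]\ \propto\ \exp\big(\sqrt n\,u(b,D)\big).$$
This maximizes $u(\cdot,D)$ plus $n^{-1/2}$ times the entropy.

Let $w:H\to\mathbb R^A_+$ be a weight function. After history $h$, let $q^a$ be the current response of the category containing $(h,a)$. *Conditional weighted smooth fictitious play* chooses a mixed action $\lambda$ such that
$$\sum_a\lambda[a]\,w(h)[a]\,(q^a-e_a)=0. \tag{1}$$
This is Noguchi's equation $Z\lambda=J\lambda$. To solve it, take $M$ larger than all the weights. Any stationary distribution of the Markov chain with rows $e_a+(w(h)[a]/M)(q^a-e_a)$ is a solution.

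When the weights at $h$ are all equal, we use the solution for unit weights. If this happens at every $h$, the strategy is Fudenberg and Levine's *conditional categorical smooth fictitious play*.

### 2.4 Thin family

A *prior* is a probability measure $\mu$ on the set of all tests, with the product $\sigma$-field. Fix a play. Let $\mathcal U_T(\theta,\varepsilon)$ be the set of tests $\theta'$ such that
$$\#\{t\le T: b_t(\theta')\ne b_t(\theta)\}\le\varepsilon N_T(\theta)\quad\text{and}\quad N_T(\theta')\le2N_T(\theta).$$

**Definition.** A prior $\mu$ *covers* $\theta$ along a play if $N_T(\theta)$ is bounded or, for every $\varepsilon>0$,
$$\mu\big(\mathcal U_T(\theta,\varepsilon)\big)\ge e^{-\varepsilon N_T(\theta)}\quad\text{for all large }T.$$
A family is *thin* if some prior covers each of its members along every play.

The definition does not involve payoffs, and "large" may depend on the test, the play and $\varepsilon$.

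If $\mu_i$ covers $\theta$, then so does any mixture giving $\mu_i$ positive weight, as one sees by applying the definition with $\varepsilon/2$. Countable unions of thin families are therefore thin. Point masses show that countable families are thin. Here are two further examples.

**Example 1 (small sequential covers).** Consider a family of tests $(g,\mathbf 1)$. Suppose that for each $T$ there is a set of $e^{o(T)}$ schemes such that, along any $h_T$, each $g$ in the family agrees with one of them. Then the family is thin. A covering prior draws $T$ with probability $1/(T(T+1))$ and then one of these schemes uniformly.

**Example 2 (cycles on an arbitrary clock).** Fix any test $(g,I)$. For $(\alpha,\beta,\tau)\in[0,1]^3$, keep the $j$th active period of $I$ exactly when the fractional part of $j\alpha+\beta$ is less than $\tau$. The resulting family is thin (Appendix A). It has a continuum of parameters, and its tests may depend on the whole history and be active arbitrarily rarely.

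## 3 The Range of Conditional Smooth Fictitious Play

### 3.1 Passing a thin family

Within a single category we need only the usual guarantee for exponential weights (Cesa-Bianchi and Lugosi (2006), Chapter 2). Put $L:=2+\log d$.

**Proposition 1.** *Let $y_1,\dots,y_n$ be the first $n$ observations recorded by a category, and let $q_m$ be its smooth best response just before it records $y_m$. For every $b\in A$,*
$$\sum_{m\le n}\big[u(b,y_m)-u(q_m,y_m)\big]\le L\sqrt n .$$

**Proof.** See Appendix A. ∎

Noguchi's categories refine the tests one after another, which requires a list of the tests. We instead classify a period by the aggregate advice of the tests, rounded to a grid whose mesh adapts to that advice.

**Theorem 1.** *For every prior $\mu$ there are a classification rule and a weight function such that conditional weighted smooth fictitious play has the following properties.*

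*(a) Against every $\rho$, almost every play passes all tests that $\mu$ covers along that play.*

*(b) Against every $\rho$, almost every play passes $\mu$-almost every test.*

*(c) Along every play, the number of categories effective up to time $T$ is $O(T^{2d/(2d+1)}\log T)=o(T)$.*

*(d) If $\mu$ is carried by uncalibrated tests, the strategy is conditional categorical smooth fictitious play.*

**Proof.** Put
$$p:=2d,\qquad c:=\frac1{2^{d+1}L^2p^p},\qquad \varepsilon_k:=2^{-k},\qquad \eta_k:=c\,\varepsilon_k^{\,p}\qquad(k\ge1).$$
Then $\eta_k\le\varepsilon_k/9$. Since $e^v\le1+v+v^2$ for $|v|\le1$, we have
$$\exp\big(\eta_k(r-4\varepsilon_k)\big)\le1+\eta_k(r-3\varepsilon_k)\qquad\text{for }|r|\le1. \tag{2}$$
For a function $f(k,\theta)$, write $\langle f\rangle:=\sum_k2^{-k}\int f(k,\theta)\,d\mu(\theta)$. For a nonnegative vector $z$, let $|z|$ be the sum of its coordinates.

<u>Step 1</u> (the strategy). Let $q_t$ be the smooth best response of the category effective in period $t$. Split the regret as $R_T=R'_T+R''_T$, where
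$$R'_T(\theta):=\sum_{t\le T}I_t(\theta)\big[u(b_t(\theta),y_t)-u(q_t,y_t)\big],\qquad R''_T(\theta):=\sum_{t\le T}I_t(\theta)\big[u(q_t,y_t)-u(a_t,y_t)\big].$$
The categories will control $R'$ and the weights will control $R''$. Define
$$X'_T:=\exp\big(\eta_k(R'_T-4\varepsilon_kN_T)\big),\qquad X''_T:=\exp\big(\eta_k(R''_T-4\varepsilon_kN_T)\big),$$
and let $\Phi'_T:=\langle X'_T\rangle$ and $\Phi''_T:=\langle X''_T\rangle$. Both potentials start at $1$.

To a pair $(h_{t-1},a)$ attach the quantities
$$x[b]:=\big\langle\eta_kX'_{t-1}\,I(h_{t-1},a)\,1\{g(h_{t-1},a)=b\}\big\rangle,$$
$$s:=\big\langle\eta_k\varepsilon_kX'_{t-1}\,I(h_{t-1},a)\big\rangle,\qquad \bar s:=s+\frac1{8t^2}.$$
Let $\ell$ be the integer with $d2^\ell\le\bar s<d2^{\ell+1}$, and put $z[b]:=\lfloor2^{-\ell}x[b]\rfloor$. Two pairs belong to the same category when they have the same *label* $(\ell,z)$. The recursion is well defined, because $X'_{t-1}$ involves only the labels of shorter pairs. The weights are
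$$w(h_{t-1})[a]:=\big\langle\eta_kX''_{t-1}\,I(h_{t-1},a)\big\rangle .$$
They do not depend on $a$ if $\mu$ is carried by uncalibrated tests. This proves (d).

<u>Step 2</u> (a fixed cost for each category). Fix any play, and give the subscript $t$ to the quantities attached to $(h_{t-1},a_t)$. Put $r_t[b]:=u(b,y_t)-u(q_t,y_t)$. By (2), and because the rounding errors sum to at most $d2^{\ell_t}\le\bar s_t$,
$$\Phi'_t-\Phi'_{t-1}\le x_t\cdot r_t-3s_t\le2^{\ell_t}z_t\cdot r_t+\bar s_t-3s_t .$$
Suppose that category $(\ell,z)$ is effective $n$ times up to time $T$. By Proposition 1, the sum of $2^\ell z\cdot r_t$ over those periods is at most
$$2^\ell|z|L\sqrt n\le2^\ell n+\tfrac14L^22^\ell|z|^2 .$$
The term $2^\ell n$ is at most the sum of $\bar s_t$ over the same periods. Summing over categories and using $\sum_t1/(4t^2)<1/2$, we get
$$\Phi'_T+\sum_{t\le T}s_t\le\frac32+\frac{L^2}4\sum_{(\ell,z)}2^\ell|z|^2. \tag{3}$$
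The last sum runs over the labels effective up to time $T$.

<u>Step 3</u> (the fixed costs are summable). We show by induction on $T$ that, along every play,
$$\Phi'_T+\sum_{t\le T}s_t\le2. \tag{4}$$
This holds for $T=0$. Assume it for all earlier times, and let $t\le T$. Since $\langle X'_{t-1}I_t\rangle\le\Phi'_{t-1}\le2$, Hölder's inequality gives
$$\langle\varepsilon_k^{p}X'_{t-1}I_t\rangle^{p+1}\le2\,\langle\varepsilon_k^{p+1}X'_{t-1}I_t\rangle^{p}.$$
In other words, $|x_t|^{p+1}\le2c\,s_t^p$. We also have $2^{\ell_t}|z_t|\le|x_t|$ and $s_t\le p2^{\ell_t}$. Hence every label in (3) satisfies
$$2^\ell|z|^{p+1}\le2cp^p. \tag{5}$$
For a given $z\ne0$, the admissible values of $2^\ell$ therefore sum to at most $4cp^p|z|^{-p-1}$. At most $(2n)^{d-1}$ nonnegative integer vectors have $|z|=n\ge1$. So the last term of (3) is at most
$$L^2cp^p\sum_{n\ge1}(2n)^{d-1}n^{1-2d}\le L^2cp^p\,2^d=\tfrac12 .$$
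This proves (4).

For $t\le T$ we now have $1/(8T^2)\le\bar s_t\le2$. Thus $\ell_t$ takes $O(\log T)$ values, and (5) gives $|z_t|=O(T^{2/(2d+1)})$. Counting labels proves (c).

<u>Step 4</u> (the second potential). Put $s''_t:=\langle\eta_k\varepsilon_kX''_{t-1}I_t\rangle$. By (2),
$$\Phi''_t-\Phi''_{t-1}\le w(h_{t-1})[a_t]\,\big[u(q_t,y_t)-u(a_t,y_t)\big]-3s''_t .$$
Given $h_{t-1}$, the actions $a_t$ and $y_t$ are independent. By (1), the first term on the right has conditional mean zero. Hence $\Phi''_T+\sum_{t\le T}s''_t$ is a nonnegative supermartingale against every $\rho$, and it is almost surely bounded. For the rest of the proof, fix a play on which it is bounded.

<u>Step 5</u> (covered tests). By (4) and the Cauchy–Schwarz inequality, there is $C<\infty$ such that for all $T$,
$$\Big\langle\exp\big(\tfrac12\eta_k(R_T-8\varepsilon_kN_T)\big)\Big\rangle\le\sqrt{\Phi'_T\Phi''_T}\le C .$$
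Let $\theta$ be covered along this play, with $N:=N_T(\theta)\to\infty$. Every $\theta'\in\mathcal U_T(\theta,\varepsilon)$ satisfies $R_T(\theta')\ge R_T(\theta)-\varepsilon N$ and $N_T(\theta')\le2N$. So for each $k$ and all large $T$,
$$2^{-k}e^{-\varepsilon N}\exp\big(\tfrac12\eta_k(R_T(\theta)-\varepsilon N-16\varepsilon_kN)\big)\le C .$$
It follows that $\limsup_T R_T(\theta)/N\le\varepsilon+16\varepsilon_k+2\varepsilon/\eta_k$. Letting $\varepsilon\to0$ and then $k\to\infty$ proves (a).

<u>Step 6</u> (almost every test). We have $\sum_t(s_t+s''_t)<\infty$. Hence, for $\mu$-almost every $\theta$ and all $k$,
$$\sum_tI_t(\theta)\,(X'_{t-1}+X''_{t-1})<\infty .$$
For such a $\theta$ and each $k$, all sufficiently late active periods satisfy $X'_{t-1}X''_{t-1}\le1$, and therefore $R_t\le8\varepsilon_kN_t+1$. Since $R$ and $N$ change only in active periods and $k$ is arbitrary, (b) follows. ∎

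Part (c) is the assumption under which Fudenberg and Levine prove conditional consistency. Noguchi's conclusion mentions, without proof, that an extension of his strategy has property (b).

**Corollary 1.** *Every thin family is universally passed by a conditional weighted smooth fictitious play, with a null set that does not depend on the test. The categorical version suffices if all activeness functions equal $\mathbf 1$, or more generally if some covering prior is carried by uncalibrated tests.*

**Proof.** Apply parts (a) and (d). If all activeness functions equal $\mathbf 1$, first replace each test drawn from the prior by the always-active test with the same proposals. This preserves covering. ∎

Taking the family countable recovers Noguchi's Theorems 1 and 2 and his Corollary 1, with exponential weights in place of his weight function.

### 3.2 Necessity of thinness

A player with a dominant action passes all tests. A converse that concerns the family alone must therefore let payoffs vary.

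An *enlargement* of the game has the same set $A$, an opponent's action set $Y\times\Xi$ with $\Xi$ finite, and any payoff function. A test of the original game is applied in an enlargement by deleting the $\Xi$-coordinates from the history.

In the *canonical enlargement*, the opponent chooses $(y,m,\xi)\in Y\times A\times\{0,1\}^A$, and action $a$ earns $\xi[a]$. We read $m$ as a recommendation for the next period. The *obedience test* $\theta^*$ is active when $t\ge2$ and the player's action differs from $m_{t-1}$. It then proposes $m_{t-1}$.

Call a test *stable* if there is an integer $k\ge1$ with the following property. On any play, altering one action of the player changes the map $a\mapsto(g(h_{t-1},a),I(h_{t-1},a))$ for at most $k$ values of $t$. A test is stable if it remembers only the player's last $k$ actions, however it uses the calendar, the current action and the opponent's past. The number $k$ may differ between tests.

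**Theorem 2.** *For a family $\mathcal F$ of stable tests, the following are equivalent.*

*(i) $\mathcal F$ is thin.*

*(ii) In every enlargement, and for every countable family $\mathcal C$ of tests of that enlargement, some conditional weighted smooth fictitious play universally passes $\mathcal F\cup\mathcal C$.*

*(iii) In the canonical enlargement, some strategy universally passes $\mathcal F\cup\{\theta^*\}$.*

No measurability of $\mathcal F$ is assumed.

**Proof.** A prior covering $\mathcal F$ still covers it in any enlargement. So (i) makes $\mathcal F\cup\mathcal C$ thin, and Corollary 1 gives (ii). Clearly (ii) implies (iii).

Now let $\sigma$ be as in (iii). We build a prior by simulating $\sigma$ against noise. We then show that a slight tilt of the noise, in $O(N_T(\theta))$ periods, forces $\sigma$ to reveal the proposals of $\theta$.

<u>Step 1</u> (the prior). Fix $n\ge8$ and put $\kappa:=1/n$. For $f\in\{0,1\}^A$, let $\pi(f)$ be the law on $\{0,1\}^A$ with independent coordinates of means $\frac12+\kappa f[b]$.

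Given a play $(a_t,y_t)_{t\ge1}$ of the original game, called the *script*, define an opponent $\rho^0$ in the canonical enlargement. In period $t$ it plays $y_t$, recommends $a_{t+1}$, and draws $\xi_t$ from $\pi(e_{a_t})$. Let $p_t$ be the mixed action of $\sigma$, and let $\tilde a_t$ be its realization. Define the *guess* $\beta_t$ as the first action $b\ne a_t$, in a fixed order, with $p_t[b]>\kappa/2$. If there is none, put $\beta_t:=a_t$.

Generate all the draws of $\tilde a_t$ and $\xi_t$ from one sequence $\omega$ of independent uniform variables, used for every script. Then $\beta_t$ is a measurable function of $\omega$ and of the initial segment $(h_{t-1},a_t)$ of the script. Thus
$$g_\omega(h_{t-1},a_t):=\beta_t,\qquad I_\omega(h_{t-1},a_t):=1\{\beta_t\ne a_t\}$$
define a random test of the original game. Let $\mu_n$ be its law, and put $\mu:=\sum_{n\ge8}2^{7-n}\mu_n$.

Fix $\theta\in\mathcal F$ with stability constant $k$, a script along which $N_T:=N_T(\theta)\to\infty$, and $\varepsilon\in(0,1)$. From now on $N_T$ and $b_t(\theta)$ refer to the script. Choose $n$ so large that
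$$4\kappa k\le\varepsilon\quad\text{and}\quad(1-2\kappa)^{2d}>e^{-\varepsilon}. \tag{6}$$

<u>Step 2</u> (a tilted opponent). Let $\varphi_t(a)$ be the proposal that $\theta$ would make for action $a$ after the *realized* history $(\tilde a_j,y_j)_{j<t}$. Call period $t$ *marked* if $\varphi_t(a_t)\ne a_t$. Let $\varphi_tp_t$ be the image of $p_t$ under $\varphi_t$, and put
$$\Delta_t:=(1-\kappa)e_{a_t}+\kappa\,\varphi_tp_t-p_t .$$
Define $f_t[b]:=1\{\Delta_t[b]>0\}$ in marked periods, and $f_t:=e_{a_t}$ in the others. Given $\sigma$, $\theta$ and the script, all these objects are determined before period $t$. Let $\rho^1$ act like $\rho^0$, except that it draws $\xi_t$ from $\pi(f_t)$.

Put $G_t:=f_t\cdot\Delta_t$. In an unmarked period, $G_t=\Delta_t[a_t]\ge(1-\kappa)(1-p_t[a_t])$. In a marked period, $G_t\ge\max_b|\Delta_t[b]|$, because the coordinates of $\Delta_t$ sum to zero. Also $\Delta_t[a_t]\ge1-\kappa-p_t[a_t]$ in every period. Hence $G_t\ge0$ and
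$$1-p_t[a_t]\le\kappa\,1\{t\text{ is marked}\}+2G_t. \tag{7}$$

We claim that
$$G_t<\kappa/8\quad\Longrightarrow\quad\beta_t=\varphi_t(a_t). \tag{8}$$
If $t$ is unmarked, then (7) gives $1-p_t[a_t]<\kappa/4$, so $\beta_t=a_t$. If $t$ is marked, then $p_t[a_t]\ge1-\kappa-G_t>3/4$. For $b:=\varphi_t(a_t)$ and any $b'\notin\{a_t,b\}$, it follows that
$$p_t[b]\ge\kappa p_t[a_t]-G_t>\kappa/2,\qquad p_t[b']\le\kappa(1-p_t[a_t])+G_t<\kappa/2 .$$
So $\beta_t=b$, which proves (8).

<u>Step 3</u> (against $\rho^1$, most guesses are right). All statements in this step hold almost surely under $(\sigma,\rho^1)$. Let $D_T:=\#\{t\le T:\tilde a_t\ne a_t\}$ and $M_T:=N_T+D_T$. Let $\Lambda_T$ count the marked periods up to $T$.

By stability, the maps that $\theta$ uses after the realized history and after the script differ in at most $kD_T$ periods up to $T$. In the remaining periods $\varphi_t(a_t)=b_t(\theta)$. Therefore
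$$\Lambda_T\le N_T+kD_T. \tag{9}$$
On the realized play, $\theta$ is active at most $N_T+(k+1)D_T$ times up to $T$, and $\theta^*$ at most $D_T$ times. Both counts are $O(M_T)$. Consider
$$Z_t:=\kappa\big(\xi_t[\varphi_t(\tilde a_t)]-\xi_t[\tilde a_t]\big)+(1-\kappa)\big(\xi_t[a_t]-\xi_t[\tilde a_t]\big).$$
For $t\ge2$ the two brackets are the regret increments of $\theta$ and $\theta^*$. Both tests are passed and $M_T\to\infty$, so $\limsup_T M_T^{-1}\sum_{t\le T}Z_t\le0$.

The conditional mean of $Z_t$ given the past is $\sum_b(\frac12+\kappa f_t[b])\Delta_t[b]=\kappa G_t$. Moreover $|Z_t|\le1$, and $Z_t=0$ unless $t$ is marked or $\tilde a_t\ne a_t$. Fact (M) and $G_t\ge0$ now give
$$\sum_{t\le T}G_t=o(M_T). \tag{10}$$

Next apply Fact (M) to $1\{\tilde a_t\ne a_t\}$, and use (7), (9) and (10):
$$D_T=\sum_{t\le T}(1-p_t[a_t])+o(M_T)\le\kappa N_T+\kappa kD_T+o(M_T).$$
Since $\kappa k\le1/4$, we have $D_T\le2\kappa N_T$ for all large $T$. By (8) and (10),
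$$\#\{t\le T:\beta_t\ne b_t(\theta)\}\le kD_T+\frac8\kappa\sum_{t\le T}G_t\le(2\kappa k+o(1))N_T .$$
In view of (6) and (9), the event
$$E_T:=\Big\{\Lambda_T\le2N_T\ \text{ and }\ \#\{t\le T:\beta_t\ne b_t(\theta)\}\le\varepsilon N_T\Big\}$$
almost surely occurs for all large $T$. Its probability under $(\sigma,\rho^1)$ thus tends to one.

<u>Step 4</u> (removing the tilt). The event $E_T$ is determined by $(\tilde a_t,\xi_t)_{t\le T}$. The probabilities of such a sequence under $(\sigma,\rho^0)$ and $(\sigma,\rho^1)$ have the same factors, except those for $\xi_t$ in marked periods. In a marked period, each of the $d$ coordinates is at least $1-2\kappa$ times as likely under $\rho^0$ as under $\rho^1$. Hence, for large $T$,
$$\mathbb P_{\sigma,\rho^0}(E_T)\ge(1-2\kappa)^{2dN_T}\,\mathbb P_{\sigma,\rho^1}(E_T)\ge\tfrac12(1-2\kappa)^{2dN_T}.$$
When $E_T$ occurs in the simulation of Step 1, the random test makes at most $\varepsilon N_T$ proposals different from those of $\theta$. It is then active at most $(1+\varepsilon)N_T$ times, so it lies in $\mathcal U_T(\theta,\varepsilon)$. By (6),
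$$\mu\big(\mathcal U_T(\theta,\varepsilon)\big)\ge2^{6-n}(1-2\kappa)^{2dN_T}\ge e^{-\varepsilon N_T}$$
for all large $T$. The prior $\mu$ does not depend on $\theta$, the script or $\varepsilon$. Hence $\mathcal F$ is thin. ∎

### 3.3 Time-dependent tests in a fixed game

For tests that read only the calendar, no enlargement is needed. Given $b\in A$ and $S\subset\mathbb N$, let $\theta_{b,S}$ be active in the periods of $S$ and propose $b$ there. Given $v\in A^{\mathbb N}$, let $\theta_v$ be always active and propose $v_t$ in period $t$. The $d^2$ *internal tests* are those that propose a fixed action $b$ and are active exactly when a fixed action $a$ is played.

A set $\mathcal V\subset A^{\mathbb N}$ has *packing dimension zero* if, for every $\varepsilon>0$, it is a countable union of sets each having at most $e^{\varepsilon T}$ distinct prefixes of length $T$ for all large $T$. This is the modified upper box form of the definition (Falconer (2003), Chapter 3).

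**Theorem 3.** *Fix the game $(A,Y,u)$.*

*(a) Suppose that no action is a best response to every mixed action of the opponent. Let $\mathcal S$ be any family of infinite subsets of $\mathbb N$, and put $\mathcal F_{\mathcal S}:=\{\theta_{b,S}:b\in A,\ S\in\mathcal S\}$. Some strategy universally passes $\mathcal F_{\mathcal S}$ together with the internal tests if and only if $\mathcal F_{\mathcal S}$ is thin.*

*(b) Suppose that each action is the unique best response to some mixed action. For $\mathcal V\subset A^{\mathbb N}$, the following are equivalent: some strategy universally passes $\{\theta_v:v\in\mathcal V\}$; this family is thin; $\mathcal V$ has packing dimension zero. In that case a conditional categorical smooth fictitious play passes the family.*

**Proof.** See Appendix B. ∎

**Remark 1.** The extra tests in Theorems 2 and 3(a) cannot be omitted. Cut time into consecutive stages, where stage $j$ consists of $2^{j^2}$ blocks of length $j$. Let $\mathcal S$ consist of the sets formed by one block from each stage. In any game, restart smooth fictitious play at the beginning of each block. By Proposition 1 and Fact (M), during stage $k$ we have $R_T(\theta_{b,S})\le Lk^{3/2}+o(k^2)$, while $N_T\ge k(k-1)/2$. So $\mathcal F_{\mathcal S}$ alone is universally passed.

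However, it is not thin. Take a play on which the player always uses some $a\ne b$. Let $T$ be the end of stage $k$, so that $N:=N_T=k(k+1)/2$. A test in $\mathcal U_T(\theta_{b,S},1/10)$ is active at most $2N$ times, and it must be active in a block of $S$ from some stage $j>k/2$. If the blocks of $S$ are chosen uniformly at random, then for any prior $\mu$,
$$\mathbb E\,\mu\big(\mathcal U_T(\theta_{b,S},1/10)\big)\le2N\,2^{-k^2/4}=o(e^{-N/10}).$$
By Fatou's lemma, $\mu$ fails to cover $\theta_{b,S}$ for almost every $S$. In particular, adding one test can destroy the passability of an uncountable family.

**Remark 2.** Stability cannot be omitted from Theorem 2. Let $\mathcal F$ consist of all tests that are inactive from the first use of action $b$ onward. Playing $b$ in period 1, and then passing $\theta^*$ in the continuation game, gives (iii). But on a play where $b$ is never used, $\mathcal F$ reproduces every test $\theta_{b,S}$ of Remark 1. So $\mathcal F$ is not thin.

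## 4 Conclusion

Conditional smooth fictitious play passes every thin family of no-regret tests, using a sublinear number of categories. For stable tests, the thin families are exactly those that can be added to an arbitrary countable family in every enlargement of the game. We have not characterized the passable families of unstable tests, or of general history-dependent tests in one fixed game. In both settings thinness is sufficient but not always necessary.

## Appendix A

**Proof of Proposition 1.** Let $U_0[b]\in[0,1]$ be the payoff of $b$ against the uniform distribution, and put $U_m[b]:=U_{m-1}[b]+u(b,y_m)$. Then $q_m[b]\propto\exp(U_{m-1}[b]/\sqrt m)$. Define
$$F_m(U):=\sqrt m\,\log\Big(\frac1d\sum_be^{U[b]/\sqrt m}\Big).$$
The power mean inequality gives $F_{m+1}\le F_m$. Hoeffding's lemma gives
$$F_m(U_m)-F_m(U_{m-1})\le u(q_m,y_m)+\frac1{8\sqrt m}.$$
Summing over $m$ and using $F_1(U_0)\le1$, we obtain
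$$\sum_{m\le n}u(b,y_m)-\sqrt n\log d\le F_n(U_n)\le1+\sum_{m\le n}u(q_m,y_m)+\frac{\sqrt n}4 .$$
The claim follows. ∎

**Verification of Example 2.** The selection among the first $n$ active periods of $I$ is determined by the signs of $j\alpha+\beta-i$ and $j\alpha+\beta-\tau-i$, for integers $1\le j\le n$ and $0\le i\le n+2$. These $O(n^2)$ affine functions of three variables have $O(n^6)$ sign patterns.

Let the prior draw $n$ with probability $1/(n(n+1))$, and then draw uniformly from a set containing one test for each pattern. When $I$ has been active $n$ times, the exact copies of any given member $\theta$ have prior mass at least a constant times $n^{-8}$.

If $\theta$ is active infinitely often, it keeps a positive limiting fraction of the active periods of $I$. This follows from periodicity when $\alpha$ is rational, and from equidistribution when it is irrational. Hence $n=O(N_T(\theta))$, and the prior covers $\theta$. ∎

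## Appendix B

In this appendix Fact (M) is used with $\mathcal G_{t-1}$ generated by $(h_{t-1},a_t)$. For $S\subset\mathbb N$, write $|S|_T:=\#\{t\in S:t\le T\}$.

**Proof of Theorem 3(a).** Sufficiency follows from Corollary 1. For necessity, let $\sigma$ universally pass $\mathcal F_{\mathcal S}$ and the internal tests.

<u>Step 1</u> (a point of indifference). The function $V(\pi):=\max_au(a,\pi)$ is not affine on the interior of $\Delta(Y)$. Otherwise an action optimal at an interior point would be optimal everywhere. Since $V$ is piecewise linear, there is an affinely parametrized interior segment $(\pi_s)_{|s|\le s_0}$ along which $V$ has a kink at $s=0$.

Shrinking $s_0$, choose $a^-$ optimal for all $s\le0$ and $a^+$ optimal for all $s\ge0$. Let $A^-$ be the set of actions whose payoff equals that of $a^-$ along the whole segment. Payoffs are affine in $s$, so there are $c_1,c_2>0$ such that for all small $\delta>0$,
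$$\begin{aligned}
u(a^-,\pi_{-\delta})-u(a,\pi_{-\delta})&\ge c_1\delta&&\text{for }a\notin A^-,\\
u(a^+,\pi_{\delta^2})-u(a,\pi_{\delta^2})&\ge c_1\delta^2\,1\{a\in A^-\}&&\text{for all }a,\\
u(a^-,\pi_{\delta^2})-u(a,\pi_{\delta^2})&\ge-c_2\delta^2&&\text{for all }a.
\end{aligned}$$

<u>Step 2</u> (the player's actions reveal the calendar). Let $\rho^S$ play $\pi_{\delta^2}$ in the periods of $S$ and $\pi_{-\delta}$ in the others. Put $W:=\{t:a_t\notin A^-\}$. Fix $S\in\mathcal S$ and work almost surely under $(\sigma,\rho^S)$.

Since $\theta_{a^+,S}$ is passed, the second inequality and Fact (M) give $|S\setminus W|_T=o(|S|_T)$.

Now add up the regrets of the internal tests that replace an action outside $A^-$ by $a^-$. These tests are passed, so the other two inequalities and Fact (M) give
$$c_1\delta\,|W\setminus S|_T-c_2\delta^2|S|_T\le o\big(|S|_T+|W\setminus S|_T\big).$$
Therefore $\limsup_T|W\triangle S|_T/|S|_T\le c_2\delta/c_1$.

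<u>Step 3</u> (the prior). Let $\mu_\delta$ be the law of $\theta_{b,W}$, where $b$ is uniform on $A$ and $W$ is generated independently under $(\sigma,\rho^\emptyset)$. Let $\mu$ mix these laws, with positive weights, over a sequence of small $\delta$ tending to zero.

Given $\varepsilon\in(0,1)$, choose $\delta$ in the sequence such that
$$c_2\delta/c_1<\varepsilon\quad\text{and}\quad r:=\min_y\frac{\pi_{-\delta}[y]}{\pi_{\delta^2}[y]}>e^{-\varepsilon}.$$
By Step 2, for large $T$ the event $|W\triangle S|_T\le\varepsilon|S|_T$ has probability at least $1/2$ against $\rho^S$. The opponents $\rho^S$ and $\rho^\emptyset$ differ only in the periods of $S$. So this event has probability at least $\frac12r^{|S|_T}$ against $\rho^\emptyset$. Along every play, it follows that
$$\mu_\delta\big(\mathcal U_T(\theta_{b,S},\varepsilon)\big)\ge\frac{r^{|S|_T}}{2d}$$
for large $T$. Hence $\mu$ covers $\mathcal F_{\mathcal S}$. ∎

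**Proof of Theorem 3(b).** We may assume that $\mathcal V$ is nonempty.

Suppose that $\mathcal V$ has packing dimension zero. For each $j$, write $\mathcal V=\bigcup_i\mathcal V_{ji}$ with nonempty sets as in the definition for $\varepsilon=1/j$. Draw $(j,i,T)$ with probability $2^{-j-i}/(T(T+1))$. Then draw uniformly a length-$T$ prefix of $\mathcal V_{ji}$, and continue it by a fixed action. This prior covers every $\theta_v$ with $v\in\mathcal V$, so the family is thin. If the family is thin, Corollary 1 shows that a categorical smooth fictitious play passes it.

Finally, suppose that $\sigma$ universally passes the family. Let $a$ be the unique best response to $\pi^a$. For $v\in\mathcal V$, let $\rho^v$ play $\pi^{v_t}$ in period $t$. Since $\theta_v$ is passed, Fact (M) gives $\#\{t\le T:a_t\ne v_t\}=o(T)$ almost surely.

Fix $\varepsilon\in(0,1/2)$ and define an auxiliary random sequence $(\zeta_t)$ as follows. After $\sigma$ draws $a_t$, put $\zeta_t:=a_t$ with probability $1-\varepsilon$, and otherwise draw $\zeta_t$ uniformly from $A$. Then draw $y_t$ from $\pi^{\zeta_t}$. The law of this sequence does not depend on $v$. For each $v\in\mathcal V$ and all large $T$,
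$$\begin{aligned}
\mathbb P(\zeta_1=v_1,\dots,\zeta_T=v_T)&=\mathbb E_{\sigma,\rho^v}\prod_{t\le T}\Big((1-\varepsilon)1\{a_t=v_t\}+\frac\varepsilon d\Big)\\
&\ge\tfrac12(1-\varepsilon)^T(\varepsilon/d)^{o(T)}\ \ge\ e^{-2\varepsilon T}.
\end{aligned}$$
Let $\mathcal V_i$ be the set of $v\in\mathcal V$ for which this probability is at least $e^{-2\varepsilon T}$ for all $T\ge i$. Then $\mathcal V=\bigcup_i\mathcal V_i$, and $\mathcal V_i$ has at most $e^{2\varepsilon T}$ prefixes of each length $T\ge i$. Since $\varepsilon$ was arbitrary, $\mathcal V$ has packing dimension zero. ∎
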